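# Robust optimization without conservatism: when do smooth lower-level concave reformulations exist?

Claude

*Autonomous unpublished manuscript*

**Abstract** Houska and Diehl replace a nonconvex robust constraint by a conservative one whose lower level is a smooth concave maximization problem. In this paper, we ask whether a better choice can remove the conservatism. We admit any finite number of concave problems, in any number of auxiliary variables, over a fixed convex set and under the usual constraint qualifications. The uncertainty lies in a ball and the decisions lie in a compact set. For reformulations with Lipschitz Hessians, the answer changes between three and four decision variables. With at most three, a generic smooth constraint has an exact reformulation. With four or more, an open set of constraints has none, even for a scalar uncertainty. In all dimensions, and excluding one boundary degeneracy, a generic constraint has such a reformulation if and only if each active worst case is of one of four elementary types. For $\alpha$-Hölder Hessians, we find an open set of constraints without an exact reformulation as soon as there are $2+2/\alpha$ decision variables. Finally, we exhibit constraints that are quadratic in the uncertainty and have no twice continuously differentiable exact reformulation.

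**Keywords** Robust optimization · Semi-infinite optimization · Convexification · Second order sensitivity · Singularities of maximum functions

**Mathematics Subject Classification** 90C34 · 90C47 · 90C31

## 1 Introduction

We study robust constraints of the form

$$V(x):=\max_{w\in W}F(x,w)\le 0, \tag{1}$$

where $x\in\mathbb R^{n_x}$ is the decision, $W\subset\mathbb R^{n_w}$ is the closed unit ball, and $F$ is infinitely differentiable but not necessarily concave in $w$. Several numerical methods for such constraints replace the lower level problem by its optimality conditions, which requires concavity [9,15]. Houska and Diehl [9] therefore pass to constraints

$$\max_{v\in\mathcal B}H_i(x,v)\le0\quad\text{for all } i\in\{1,\dots,N\},\qquad \mathcal B:=\{v\in\mathbb R^m\mid B(v)\le0\}, \tag{2}$$

with $H_i$ concave in $v$ and $B$ convex. Their sequential convex bilevel programming method treats sets $\mathcal B$ that do not depend on $x$, and its local convergence theorem assumes that $H_i$ and $B$ have Lipschitz Hessians. They obtain (2) by adding a multiple of $1-\|w\|^2$ to $F$, which is in general conservative. The adaptive convexification method [6] reduces this kind of error by successive subdivision.

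It is natural to ask whether the conservatism belongs to these constructions or to the form (2) itself. For example, let

$$F=x_0+x_1y+x_2y^2-y^4. \tag{3}$$

If the uncertainty $y$ ranges over $[-1,1]$, then $V(x)$ is the maximum of the concave function $x_0+x_1y+x_2u-u^2$ over $y^2\le u\le1$. If $y$ ranges over $[0,2]$, we shall see that no qualified system (2) with Lipschitz Hessians describes the feasible set near the origin, however large $N$ and $m$ are.

Existing results do not decide the question. Without smoothness requirements, exact representations are plentiful: $V$ is locally a convex function minus a quadratic one [12], and polynomial bilevel programs with a convex lower level represent very general semialgebraic functions [3]. The closest negative results concern lifts of convex sets. Fawzi [5] proved that the cone of positive semidefinite $3\times3$ matrices has no second order cone lift. Averkov [2] and Saunderson [13] extended this to further neighborly cones and, in [13], to lifts by products of smooth cones. Scheiderer [14] found convex semialgebraic sets without semidefinite lifts. These theorems concern linear images of affine sections of cones. In (2), the dependence on $x$ may be nonlinear, and one constraint may be split into many. Finally, the generic singularities of maximum functions and of semi-infinite feasible sets have been studied in [4,10]. We determine which singularities a concave lower level can produce.

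In Sect. 2, we define exact reformulations and construct them for four types of worst cases. Section 3 derives a second order obstruction. The main results are in Sect. 4. There we characterize the generic constraints that have an exact reformulation with Lipschitz Hessians, excluding one boundary degeneracy, and we show that the threshold lies between $n_x=3$ and $n_x=4$. Section 5 treats a quadratic case, and Sect. 6 concludes.

## 2 Exact lower-level concave reformulations

We call $w\in W$ an *active worst case* at $x$ if $F(x,w)=V(x)=0$. The extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds for (1) at $x$ if there is a $\xi$ with $\partial_xF(x,w)\xi<0$ for all active worst cases $w$. We write $a_+:=\max\{a,0\}$, and $C$ and $c$ denote positive constants.

**Definition 1** Let $X\subset\mathbb R^{n_x}$ be compact. An *exact reformulation* of (1) on $X$ consists of an open set $U\supseteq X$, continuously differentiable functions $H_1,\dots,H_N:U\times\mathbb R^m\to\mathbb R$ that are concave in $v$, and a component-wise convex function $B$, with the following properties.

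1. The set $\mathcal B$ is compact and contains a Slater point, i.e., a point with $B(v)<0$.
2. The function $M(x):=\max_i\max_{v\in\mathcal B}H_i(x,v)$ satisfies $M(x)\le0\iff V(x)\le0$ for all $x\in U$.
3. For each $x\in U$ with $M(x)=0$ there is a $\xi$ with $\partial_xH_i(x,v)\xi<0$ whenever $v\in\mathcal B$ and $H_i(x,v)=0$.

It is of class $C^{k,\alpha}$ if $H_i$ and $B$ have locally $\alpha$-Hölder derivatives of order $k$.

Note that we only ask for the feasible set to be reproduced, not for the values of $V$. The third property is the EMFCQ for (2). Without it the question is void, since every closed set is the zero set of a smooth non-negative function.

We shall use the following consequence of the first property. If $v$ lies in a fixed bounded set and $B(v)\le\eta$, then moving $v$ towards the Slater point by $O(\eta)$ makes it feasible.

**Lemma 1**

1. *Suppose that $V(x^0)=0$, that (1) satisfies the EMFCQ at $x^0$, and that an exact reformulation on $\{x^0\}$ is given. Then $C^{-1}V_+\le M_+\le CV_+$ near $x^0$.*
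2. *Suppose that the first two properties of Definition 1 hold, that $M\le V$ on $U$, and that (1) satisfies the EMFCQ on $X$. Then the third property holds after shrinking $U$.*

*Proof* By compactness, there are $\xi$ and $\eta>0$ such that $\partial_xH_i(x,v)\xi\le-\eta$ whenever $x$ is near $x^0$ and $H_i(x,v)\ge-\eta$. Hence $x+\xi M(x)_+/\eta$ is feasible. As $M$ is locally Lipschitz, $M_+$ is comparable to the distance from the feasible set. The same argument applies to $V_+$, which proves the first statement.

For the second, shrink $U$ so that (1) satisfies the EMFCQ on $U$. If $H_i(x,v)=M(x)=0$, then $H_i(\cdot,v)$ touches $V$ from below at $x$. Danskin's theorem gives $\partial_xH_i(x,v)\xi\le V'(x;\xi)<0$. □

The following consequence of standard convex duality shows that the question is one of second order smoothness.

**Proposition 1** *If (1) satisfies the EMFCQ on $X$, it has an exact reformulation of class $C^{1,1}$ on $X$.*

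*Proof* On an open ball $U\supseteq X$, the function $V+\frac\rho2\|x\|^2$ is convex and Lipschitz for large $\rho$. Extend it to a finite convex function $\phi$ on $\mathbb R^{n_x}$. The conjugate $\Psi$ of $\phi+\frac12\|x\|^2$ is convex and has a Lipschitz gradient. For large $R$ we have

$$V(x)=\max_{\|v\|\le R}\Big\{x^Tv-\Psi(v)-\tfrac{\rho+1}2\|x\|^2\Big\}\quad\text{on }U,$$

and Lemma 1 applies. □

### 2.1 Elementary worst cases

Let $w^0$ be an active worst case at $x^0$. We eliminate the directions in which the maximum is nondegenerate.

We say that $w^0$ is of *type A* if $\|w^0\|<1$ or $\partial_wF(x^0,w^0)\ne0$. Near $(x^0,w^0)$, it then suffices to maximize over the open ball or over the sphere, respectively. Let $n_z$ be the corank of the Hessian on this manifold. Choose local coordinates $(z,z'')$ centered at $w^0$, with $z\in\mathbb R^{n_z}$ and $\partial^2_{z''}F\prec0$. Local maximization over $z''$ gives a smooth *reduced function* $f(x,z)$. Since $f(x^0,\cdot)\le0$ has a vanishing Hessian at $0$, we have

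$$f(x^0,z)=-q(z)+O(\|z\|^5)$$

with a non-negative quartic form $q$.

We say that $w^0$ is of *type B* if $\|w^0\|=1$, $\partial_wF(x^0,w^0)=0$, and the Hessian along the sphere is nonsingular. Local maximization over the spheres $\|w\|=1-y$ gives a smooth reduced function $f(x,y)$, of which only $y\ge0$ is admissible. The *order* $k\in\{2,3,\dots,\infty\}$ is the order of vanishing of $f(x^0,\cdot)$ at $0$.

**Definition 2** An active worst case is *elementary* if it is

- of type A with $n_z=0$, or with $n_z=1$ and $q\neq0$; or
- of type B with order $2$ or $3$.

In the notation of singularity theory, these are the types $A_1$, $A_3$, $B_2$ and $B_3$.

### 2.2 An exact reformulation in the elementary case

**Theorem 1** *Suppose that (1) satisfies the EMFCQ on the compact set $X$, and that all active worst cases at points of $X$ are elementary. Then (1) has an exact reformulation of class $C^{2,1}$ on $X$.*

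*Proof* We use the following normal form [8, Theorem 7.5.13]. Suppose that $f(x^0,s)=-\beta s^k+O(s^{k+1})$ with $\beta>0$. Then there is a smooth local coordinate $\sigma(x,s)$, increasing in $s$ and vanishing at $(x^0,0)$, in which

$$f=-\sigma^k+\sum_{j\le k-2}a_j(x)\sigma^j.$$

The coefficients $a_j$ are smooth and vanish at $x^0$. For type B, we take $\sigma-\sigma(x,0)$ as the new variable $y$.

Fix $x^0\in X$ with $V(x^0)=0$. Elementary worst cases are isolated, so there are finitely many. For small $\delta$ and $x$ near $x^0$, the value $V(x)$ is therefore the largest of finitely many expressions of the forms

$$a_0,\qquad \max_{0\le y\le\delta}\{a_0+a_1y-y^2\},\qquad \max_{|\sigma|\le\delta}\{a_0+a_1\sigma+a_2\sigma^2-\sigma^4\},\qquad \max_{0\le y\le\delta}g(y),$$

where $g(y):=a_0+a_1y+a_2y^2-y^3$. The first two are concave problems. The third equals the maximum of $a_0+a_1\sigma+a_2u-u^2$ over $\sigma^2\le u\le\delta^2$, because for fixed $u$ this maximum is attained at $\sigma=\pm\sqrt u$.

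For the fourth, we introduce a variable $u$ that copies the coefficient $a_2$. Define

$$P(y,u):=y_+^3-uy^2+\big(u-\tfrac52y\big)_+^3,\qquad H:=a_0+a_1y-(u-a_2)^2-\tfrac14y^4-P(y,u).$$

The function $P$ is of class $C^{2,1}$, and

$$P_{yy}=6y_+-2u+\tfrac{75}2\big(u-\tfrac52y\big)_+ .$$

This expression is positively homogeneous. It is positive for $(y,u)\ne0$, as one checks for each sign of $y$ and of $u-\frac52y$. Hence $P_{yy}\ge c\|(y,u)\|$. Moreover, $P_{uu}\ge0$ and $P_{yu}=O(\|(y,u)\|)$. Consequently, $\Theta:=u^2+\frac14y^4+P$ is convex on a disc of some radius $3\delta'$.

Multiply $\Theta$ by a smooth cutoff that is supported in this disc and equals one on the disc of radius $2\delta'$, and add a large multiple of $(y^2+u^2-\delta'^2)_+^3$. The result is convex on $\mathbb R^2$ and equals $\Theta$ on the disc of radius $\delta'$. With this modification, $H$ is concave everywhere. We take $\delta\le\delta'/2$, so that on the box $0\le y\le\delta$, $|u|\le\delta$ we have

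$$H=g(y)-\big(u-a_2-\tfrac12y^2\big)^2-\big(u-\tfrac52y\big)_+^3\le g(y).$$

If $g$ has a maximizer $y>0$, then $y$ is small for $x$ near $x^0$. The relations $g'(y)=0$ and $g(y)\ge g(0)$ give $a_2\le2y$. Thus $u:=a_2+\frac12y^2\le\frac52y$, and $H(y,u)=g(y)$. It follows that $\max g=\max\{a_0,\max H\}$.

It remains to combine the local descriptions. We work in a bounded neighborhood of $X$. Replace each local function $H$ by $\chi(x)H-(1-\chi(x))C$, where $0\le\chi\le1$ is a cutoff equal to one near $x^0$ and $-C\le V$. The new function is concave in $v$ and does not exceed $V$ on its feasible set.

Finitely many of these functions give $M=V$ near $X\cap\{V=0\}$. The remaining part of $X\cap\{V\ge0\}$ is compact and is covered by finitely many sets $\{F(\cdot,w^j)>0\}$. We add the functions $F(x,w^j)$, which do not depend on $v$. Let $\mathcal B$ be the product of all the sets used. The first two properties of Definition 1 hold near $X$, and Lemma 1 gives the third. □

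## 3 A second order obstruction

The auxiliary quadratic program in the next proof is the one used in second order sensitivity analysis [1, Sect. 4.7]. We assume neither uniqueness of the maximizer nor a second order sufficient condition. Concavity takes their place.

**Lemma 2** *Let $H(p,v)$ and $B(v)$ be of class $C^{2,\alpha}$ with $0<\alpha\le1$. Let $H$ be concave in $v$, and let $B$ be as in Definition 1. Suppose that $v^0$ maximizes $H(0,\cdot)$ on $\mathcal B$, and that*

$$H(0,v^0)=0,\qquad\partial_pH(0,v^0)=0 .$$

*Let $d$ be a limit of directions $d'$ for which $H(td',\cdot)\le0$ on $\mathcal B$ for all sufficiently small $t>0$. Then, for all sequences $t_k\downarrow0$ and $v_k\to v^0$ with $v_k\in\mathcal B$,*

$$\limsup_{k\to\infty}\ t_k^{-1-\alpha}H(t_kd,v_k)\le0 .$$

*Proof* Derivatives without arguments are taken at $(0,v^0)$. Let $\mathcal A$ be the set of active constraints, and let $\Lambda$ be the set of Lagrange multipliers. By the Slater condition, $\Lambda$ is non-empty, convex and compact. Define

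$$\mathcal C:=\{e\mid \partial_vH\,e=0,\ \partial B_j\,e\le0\ \text{for } j\in\mathcal A\},$$

$$\omega_d(e,\lambda):=\tfrac12\partial^2H[(d,e),(d,e)]-\tfrac12\sum_j\lambda_j\partial^2B_j[e,e].$$

Fix $e\in\mathcal C$. By linear programming duality, there is an $e_2$ with $\partial B_je_2+\frac12\partial^2B_j[e,e]\le0$ for $j\in\mathcal A$ and

$$\partial_vH\,e_2=\min_{\lambda\in\Lambda}\Big\{-\tfrac12\sum_j\lambda_j\partial^2B_j[e,e]\Big\}.$$

The point $v^0+te+t^2e_2$ violates the constraints by $o(t^2)$, so a feasible point $v(t)$ lies within $o(t^2)$ of it. Since $\partial_pH=0$, Taylor expansion gives

$$H(td',v(t))=t^2\min_{\lambda\in\Lambda}\omega_{d'}(e,\lambda)+o(t^2).$$

Using the hypothesis and letting $d'\to d$, we find $\min_{\lambda\in\Lambda}\omega_d(e,\lambda)\le0$ for all $e\in\mathcal C$.

The function $\omega_d$ is concave in $e$ and affine in $\lambda$. The minimax theorem [11, Corollary 37.3.2] therefore yields a $\lambda^*\in\Lambda$ with $\omega_d(\cdot,\lambda^*)\le0$ on $\mathcal C$. A concave quadratic function that is bounded above on a polyhedron attains its maximum there. Let $e^*$ be a maximizer on $\mathcal C$. Its optimality conditions read

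$$\partial_e\omega_d(e^*,\lambda^*)=\sum_{j\in\mathcal A}\mu_j\partial B_j-\nu\,\partial_vH,\qquad\mu_j\ge0,\qquad\mu_j\partial B_je^*=0 .$$

Put $\mu_j:=0$ for $j\notin\mathcal A$ and $\kappa:=\mu-\nu\lambda^*$. Since $\partial_vH=\sum_j\lambda_j^*\partial B_j$, we have

$$\partial_e\omega_d(e^*,\lambda^*)=\sum_j\kappa_j\partial B_j,\qquad\sum_j\kappa_j\partial B_je^*=0 . \tag{4}$$

For small $t>0$, the vector $\lambda^*+t\kappa=(1-t\nu)\lambda^*+t\mu$ is non-negative. Hence

$$L_t(v):=H(td,v)-(\lambda^*+t\kappa)^TB(v)$$

is concave and bounds $H(td,\cdot)$ from above on $\mathcal B$. By (4) and the Hölder continuity of the Hessians,

$$L_t(v^0+te^*)=t^2\omega_d(e^*,\lambda^*)+o(t^2),\qquad\partial L_t(v^0+te^*)=O(t^{1+\alpha}).$$

The tangent inequality for $L_{t_k}$ and $\omega_d(e^*,\lambda^*)\le0$ now give

$$H(t_kd,v_k)\le o(t_k^2)+O(t_k^{1+\alpha})\,\|v_k-v^0-t_ke^*\|=o(t_k^{1+\alpha}). \qquad\square$$

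The lemma leads to a test that involves only $V$.

**Corollary 1** *Let $V(x^0)=0$, let (1) satisfy the EMFCQ at $x^0$, and let $0<\alpha\le1$. Suppose there is a smooth map $\gamma$, defined near $0\in\mathbb R^2$ with $\gamma(0)=x^0$, such that $\tilde V:=V\circ\gamma$ has the following properties.*

- (a) *For every $d'$ near $(0,1)$, we have $\tilde V(td')\le o(t)$ as $t\downarrow0$.*
- (b) *For every $\varepsilon>0$, we have $\tilde V(\varepsilon t,t)\le0$ for all sufficiently small $t>0$.*
- (c) *For small $t>0$, we have $\tilde V(0,t)\ge ct^{1+\alpha}$.*

*Then (1) has no exact reformulation of class $C^{2,\alpha}$ on $\{x^0\}$.*

*Proof* Suppose there is one. By Lemma 1, the function $M\circ\gamma$ also has the properties (a)–(c). Put $d:=(0,1)$. By (c) and compactness, there are an index $i$ and sequences $t_k\downarrow0$ and $v_k\to v^0$ in $\mathcal B$ such that $H(p,v):=H_i(\gamma(p),v)$ satisfies

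$$H(t_kd,v_k)\ge ct_k^{1+\alpha}. \tag{5}$$

As $H(0,\cdot)\le0$ on $\mathcal B$, the point $v^0$ is a maximizer with value $0$. Let $a:=\partial_pH(0,v^0)$. From $H(t_kd,v_k)\ge H(0,v_k)$ we obtain $ad\ge0$, while (a) gives $ad'\le0$ for all $d'$ near $d$. Hence $a=0$. By (b), Lemma 2 applies and contradicts (5). □

*Remark 1* For (3) with $y=1-w\in[0,2]$, take $\gamma(p):=(0,-p_1,p_2)$. Property (a) follows from Danskin's theorem, and $\tilde V(0,t)=t^2/4$. Moreover, $-\varepsilon ty+ty^2-y^4\le0$ for all $y\ge0$ if $t\le\varepsilon^2$. This proves the claim made in the introduction.

## 4 Generic robust constraints

Let $j^r_zf(x,\cdot)$ denote the Taylor polynomial of degree $r$ of $\zeta\mapsto f(x,z+\zeta)$, including its constant term.

**Assumption 1** At every $x^0$ with $V(x^0)=0$, the gradients $\partial_xF(x^0,w)$ at the active worst cases are linearly independent. In particular, there are finitely many active worst cases. Moreover, suppose that one of them, $w^0$, is of type A or B and is not elementary, and let $w^1,\dots,w^l$ be the others. Then the map

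$$\begin{aligned}(x,z)&\mapsto\big(j_z^3f(x,\cdot),\,F(x,w^1),\dots,F(x,w^l)\big)&&\text{for type A},\\ x&\mapsto\big(j_0^2f(x,\cdot),\,F(x,w^1),\dots,F(x,w^l)\big)&&\text{for type B}\end{aligned} \tag{6}$$

is a submersion at $(x^0,0)$ or at $x^0$, respectively.

Note that this assumption implies the EMFCQ. We call a property *generic* if it holds on a residual subset of $C^\infty(\mathbb R^{n_x}\times\mathbb R^{n_w})$ in the Whitney topology.

**Lemma 3** *Assumption 1 is generic. If $n_x\le3$, it is also generic that all active worst cases are elementary.*

*Proof* By the multijet transversality theorem [7, Theorem II.4.13], the multijets of a generic $F$ are transversal to any given countable family of submanifolds. Consider distinct points $(x,w^0),\dots,(x,w^l)$, each $w^j$ lying in the open ball or on the sphere. Impose that $F$ vanishes at these points and that each $w^j$ is critical on its manifold. Transversality implies that the values of $F$ define a submersion. Their derivatives with respect to the $w^j$ vanish, so the gradients in $x$ are linearly independent.

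For type A, impose in addition that the Hessian at $w^0$ has corank $n_z$ and that the third derivative vanishes on its kernel. Locally, the conditions at $w^0$ are the independent jet equations $\partial_{z''}F=0$ and $j^3_zf=0$. For type B, they are criticality along the sphere and $j_0^2f=0$. We eliminate the nondegenerate variables at $w^0$ and drop the criticality equations at $w^1,\dots,w^l$. This gives the submersions (6).

Finally, an active worst case that is not elementary satisfies $F=0$, the criticality equations, and at least three further independent jet equations:

- A Hessian of corank at least two, on the ball or on the sphere, accounts for three equations.
- For type A with $n_z=1$, we have $f_{zz}=f_{zzz}=f_{zzzz}=0$.
- For type B, we have $f_y=f_{yy}=f_{yyy}=0$.
- In the remaining case, the normal derivative vanishes, the Hessian along the sphere has corank one, and the third derivative vanishes on its kernel.

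There are as many criticality equations as unknowns in $w$. This leaves at least four equations for $x$, which by transversality have no solution if $n_x\le3$. □

### 4.1 A characterization of exact reformulability

**Proposition 2** *Suppose that the conditions of Assumption 1 hold at $x^0$, and let $w^0$ be an active worst case at $x^0$.*

1. *If $w^0$ is of type A and $q(e)=0$ for a unit vector $e$, there is no exact reformulation of class $C^{2,1}$ on $\{x^0\}$.*
2. *If $w^0$ is of type B with order at least $k$, where $4\le k<\infty$, there is none of class $C^{2,\,2/(k-2)}$.*

*Proof* In the first case, put $\phi_1(\zeta):=\|\zeta\|^2$, $\phi_2(\zeta):=(e^T\zeta)^3$ and $r:=3$. In the second case, where $\zeta=y\ge0$, put $\phi_1(\zeta):=\zeta$, $\phi_2(\zeta):=\zeta^2$ and $r:=2$.

The map (6) vanishes at the base point and has a smooth local right inverse. Hence there are smooth maps $\gamma(p)$ and $z(p)$, with $\gamma(0)=x^0$ and $z(0)=0$, for which it takes the value

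$$(-p_1\phi_1+p_2\phi_2,\ -p_2,\dots,-p_2).$$

In the second case we set $z(p)\equiv0$. By Taylor's theorem,

$$f(\gamma(p),z(p)+\zeta)=f(x^0,\zeta)-p_1\phi_1(\zeta)+p_2\phi_2(\zeta)+O(\|p\|\,\|\zeta\|^{r+1}). \tag{7}$$

We verify the hypotheses of Corollary 1.

Since $f(\gamma(p),z(p))=0$ and $w^0$ is critical on its manifold, the derivative of $F(\gamma(p),w^0)$ at $p=0$ vanishes. The derivatives at the other worst cases are negative in directions near $(0,1)$. Danskin's theorem gives (a).

Next, fix $\varepsilon>0$ and let $p=(\varepsilon t,t)$. We have $f(x^0,\zeta)\le0$, and both $\phi_2$ and $\|\zeta\|^{r+1}$ are $o(\phi_1)$. By (7), $F(\gamma(p),\cdot)\le0$ on a neighborhood of $w^0$ in $W$ that depends only on $\varepsilon$. Near the other worst cases, $F(\gamma(p),w)\le F(x^0,w)-t/2$. On the remaining compact set, $F(x^0,\cdot)$ is negative. This proves (b).

In the first case, $f(x^0,se)$ is $O(s^5)$ and non-positive for both signs of $s$, hence $O(s^6)$. For small $s>0$, (7) yields

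$$\tilde V(0,t)\ge\tfrac12ts^3-Cs^6\qquad\text{or}\qquad\tilde V(0,t)\ge\tfrac12ts^2-Cs^k$$

in the first and the second case, respectively. Maximizing over $s$ gives the lower bounds $ct^2$ and $ct^{1+2/(k-2)}$, which is (c). □

The first statement does not cover a positive definite $q$. If $n_z\ge2$, the obstruction then appears at neighboring decisions.

**Proposition 3** *Let Assumption 1 hold, and let $w^0$ be an active worst case at $x^0$ of type A, with $n_z\ge2$ and $q$ positive definite. Then arbitrarily close to $x^0$ there are decisions with an active worst case of type A that has corank one and a vanishing quartic form.*

*Proof* After a rotation and a scaling, we may assume that $q(\zeta)\ge\|\zeta\|^4$, with equality at the first unit vector. Write $\zeta=(s,\zeta')$, and let $e_2$ be the unit vector of the coordinate $\zeta_2$. Define

$$\pi_\varepsilon(\zeta):=\|\zeta'\|^2-2s^2\zeta_2+\varepsilon_1s^2\zeta_2+\varepsilon_2s\zeta_2^2 .$$

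Then

$$q+\pi_0=\|\zeta'-s^2e_2\|^2+q(\zeta)-s^4\ \ge\ \|\zeta'-s^2e_2\|^2+2s^2\|\zeta'\|^2+\|\zeta'\|^4, \tag{8}$$

which is positive for $\zeta\ne0$. For small $s$, the local minimum over $\zeta'$ is attained at $s^2e_2+O(s^3)$. By (8), it is at least $cs^6$. It is at most $q(s,s^2e_2)-s^4=O(s^6)$, because the first unit vector minimizes $q$ on the sphere. Thus it vanishes to order exactly six.

A right inverse of (6) provides smooth maps $x(\varepsilon,r)$ and $z(\varepsilon,r)$, equal to $x^0$ and $0$ at $r=0$, for which (6) takes the value

$$\big(-r^4\pi_\varepsilon(\cdot/r),\ -r,\dots,-r\big).$$

For $r>0$, consider

$$\Phi(\zeta):=-r^{-4}f(x,z+r\zeta)=\pi_\varepsilon(\zeta)+R(\varepsilon,r,\zeta).$$

The integral form of the Taylor remainder shows that $R$ is smooth up to $r=0$, where it equals $q$. It also shows that $R=O(\|\zeta\|^4)$, and that $R\ge q/2$ for $\|r\zeta\|\le\delta$ if $\delta$ and $r$ are small.

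Let $\rho(s;\varepsilon,r)$ be the local minimum of $\Phi$ over $\zeta'$. As $\Phi(s,0)=O(s^4)$ and $\partial_{\zeta'}\Phi(s,0)=O(s^2)$, we have $\rho=O(s^4)$. At $(\varepsilon,r)=0$, the coefficients of $s^4$ and $s^5$ vanish, and the envelope theorem gives

$$\partial_{\varepsilon_1}\rho=s^4+O(s^5),\qquad\partial_{\varepsilon_2}\rho=s^5+O(s^6).$$

By the implicit function theorem, both coefficients vanish along a smooth curve $\varepsilon(r)$ with $\varepsilon(0)=0$. The coefficient of $s^6$ remains positive.

Along this curve and for small $r>0$, the function $\Phi$ is therefore positive on a fixed punctured neighborhood of $0$. It is positive on any fixed compact annulus by (8). It is positive for $C\le\|\zeta\|\le\delta/r$ because $R\ge q/2$ dominates $\pi_\varepsilon$ there.

Near $w^1,\dots,w^l$, we have $F(x,w)\le F(x^0,w)-r/2$, and away from all worst cases $F$ remains negative. Hence $V(x)=0$, and $\zeta=0$ is the only active worst case at $x$. It is of type A and has corank one. Up to scaling, its reduced function is $-\rho=O(s^6)$. □

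**Theorem 2** *Let Assumption 1 hold, let $X$ be compact, and suppose that every active worst case at a point of $X$ is of type A or B. Then (1) has an exact reformulation of class $C^{2,1}$ on $X$ if and only if all these worst cases are elementary.*

*Proof* Sufficiency is Theorem 1. Conversely, consider a worst case that is not elementary. If it is of type B, or if $q$ has a nontrivial zero, Proposition 2 excludes a reformulation. Otherwise $n_z\ge2$ and $q$ is positive definite. By Proposition 3, every open set $U\supseteq X$ then contains a point to which Proposition 2 applies. □

*Remark 2* The theorem leaves out only boundary worst cases at which $\partial_wF=0$ and, at the same time, the Hessian along the sphere is singular. This cannot occur if $n_w=1$, or if $\partial_wF$ has no zero on the sphere.

### 4.2 The threshold in the number of decision variables

**Theorem 3** *Let $n_w\ge1$.*

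1. *If $n_x\le3$, then for generic $F$ the constraint (1) has an exact reformulation of class $C^{2,1}$ on every compact set.*
2. *Let $n_x\ge4$, and let the compact set $X$ have an interior point. Then there is a non-empty open set of functions $F$ for which (1) has no exact reformulation of class $C^{2,\,2/(n_x-2)}$ on $X$. In particular, there is none of class $C^{2,1}$.*

*Proof* The first statement follows from Lemma 3 and Theorem 1.

For the second, we may assume that $0$ is interior to $X$. Put $k:=n_x$, write $x=(x_0,\dots,x_{k-1})$, and define

$$F^0(x,w):=\sum_{j=0}^{k-1}x_j(1-w_1)^j-(1-w_1)^k-\sum_{i\ge2}w_i^2 . \tag{9}$$

At $x=0$, the only worst case is the first unit vector. It is of type B, with reduced function $\sum_jx_jy^j-y^k$.

Let $F$ be sufficiently close to $F^0$ in the $C^{k+2}$ norm on a compact neighborhood of $\{0\}\times W$. The same local maximization defines a function $f(x,y)$ for $F$. The map $x\mapsto j_0^{k-1}f(x,\cdot)$ is $C^1$-close to the identity. It therefore has a zero $x^0\in X$ near $0$, at which it is a submersion.

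Since $\partial_y^kf<0$ on a fixed neighborhood, we have $f(x^0,y)<0$ for $0<y\le\delta$. Away from the first unit vector, $F(x^0,\cdot)$ is negative. Hence $x^0$ has exactly one active worst case, which is of type B and has order $k$. The conditions of Assumption 1 hold at $x^0$, so Proposition 2 applies. □

*Remark 3* The variable $x_0$ enters (9) additively and can be regarded as an epigraph variable. Hence, already with three decision variables, there is an open set of worst-case *objectives* $V$ that cannot be written as $\max_i\max_{v\in\mathcal B}H_i(x,v)$ with concave $H_i$, a set $\mathcal B$ as in Definition 1, and data of class $C^{2,1}$.

## 5 A quadratic example

Lemma 2 of [9] shows that the Lagrangian overestimate is exact if $F$ is quadratic in $w$. It uses the largest eigenvalue of the Hessian as the curvature bound, and this is in general not differentiable where that eigenvalue is multiple. We now show that no other construction can restore second order smoothness in general. The coloring argument follows the idea of [2,5,13]. The final estimate extends it to a nonlinear dependence on $x$.

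Let $n_w=2$ and $F(x,w)=w^TQ(x)w+g(x)^Tw+h(x)$. Let $\varphi(x)\in\mathbb R^5$ be defined by

$$F(x,(\cos\theta,\sin\theta))=\varphi(x)^T\Gamma(\theta),\qquad\Gamma(\theta):=(1,\cos\theta,\sin\theta,\cos2\theta,\sin2\theta)^T.$$

**Theorem 4** *Suppose that $Q(x^0)\succ0$, that $\varphi(x^0)=0$, and that $\varphi$ is a submersion at $x^0$. Then (1) has no exact reformulation of class $C^2$ on $\{x^0\}$.*

Note that these hypotheses can be met for every $n_x\ge5$. They persist at a nearby point under $C^1$-small perturbations of $Q$, $g$ and $h$.

*Proof* Suppose there is a reformulation. Use the components of $\varphi$ as the first five coordinates of a chart centered at $x^0$. As $Q\succ0$, the maximum is attained on the circle. The feasible set is therefore locally $K\times\mathbb R^{n_x-5}$, where

$$K:=\{p\mid p^T\Gamma(\theta)\le0\ \text{for all }\theta\}.$$

The gradient in $x$ of each $H_i(\cdot,v)$ that is active at $x^0$ lies in the polar cone $\operatorname{cone}\Gamma\times\{0\}$. It is nonzero by the EMFCQ. From now on we set the last $n_x-5$ coordinates to zero.

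For each $\theta$, choose a $p\in K$ whose trigonometric polynomial vanishes only at $\theta$. The points $tp$ are boundary points of the feasible set, so $M(tp)=0$. By Danskin's theorem, some active gradient is orthogonal to $p$ and is thus a positive multiple of $\Gamma(\theta)$.

Hence, for one function $H:=H_i$, the convex set $S:=\{v\in\mathcal B\mid H(0,v)=0\}$ contains points $v_\theta$ with this property for infinitely many $\theta$.

Color each pair of these points by the set of indices $j$ for which $B_j$ is negative at their midpoint. Ramsey's theorem gives points $v_1,v_2,v_3$, with distinct angles $\theta_1,\theta_2,\theta_3$, whose three pairs have the same color.

If $j$ does not belong to this color, then $B_j$ vanishes on the three edges. A differentiable convex function has a constant gradient along any segment on which it is affine. So $B_j$ has the same tangent plane at the three vertices, and it vanishes on the whole triangle.

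Put $\bar v:=\frac12(v_1+v_2)$ and $v(s):=\bar v+s(\bar v-v_3)$. Each $B_j$ is either negative at $\bar v$ or vanishes at $v(s)$ for all $s\in[-1,0]$. The function $H(0,v(s))$ also vanishes on $[-1,0]$. As the second derivatives are continuous,

$$B(v(s))\le o(s^2),\qquad H(0,v(s))=o(s^2)\qquad\text{for }s\downarrow0.$$

Thus there are feasible points $\tilde v(s)=v(s)+o(s^2)$.

Let $d\in K$ be the coefficient vector of $-(1-\cos(\theta-\theta_1))(1-\cos(\theta-\theta_2))$, and put $\psi(v):=\partial_pH(0,v)d$. On $S$, the functions $\pm\psi$ are limits of the concave functions $H(\pm td,\cdot)/t$, so $\psi$ is affine there. We have $\psi(\bar v)=0$ and $\psi(v_3)=-\beta<0$. Since $\psi$ is continuously differentiable, $\psi(\tilde v(s))=\beta s+o(s)$. The feasibility of $td$ now gives

$$0\ge H(td,\tilde v(s))\ge-o(s^2)+t\,(\beta s+o(s))-Ct^2 .$$

For $t=\beta s/(2C)$ and small $s$, the right-hand side is positive. This is a contradiction. □

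## 6 Conclusions

We have studied whether the conservatism of smooth lower-level concave approximations over a fixed set can be avoided. With Lipschitz gradients it always can, provided that the EMFCQ holds. With Lipschitz Hessians, it can generically be avoided for up to three decision variables, while from four on it is unavoidable for an open set of constraints. For generic constraints without the boundary degeneracy of Remark 2, four types of worst cases describe exactly when a reformulation exists. The positive results are existence statements, since their constructions use knowledge of the global worst cases.

We have not shown that the exponent $2/(n_x-2)$ is optimal, and we have not decided whether generic constraints admit reformulations that are merely of class $C^2$. The degeneracy of Remark 2 and sets $\mathcal B$ that depend on $x$ also remain to be treated.

## References

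1. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
2. Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. **3**, 128–151 (2019)
3. Bolte, J., Le, Q.-T., Pauwels, E., Vaiter, S.: Geometric and computational hardness of bilevel programming. arXiv:2407.12372 (2024)
4. Bryzgalova, L.N.: Singularities of the maximum of a parametrically dependent function. Funct. Anal. Appl. **11**, 49–51 (1977)
5. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Math. Program. **175**, 109–118 (2019)
6. Floudas, C.A., Stein, O.: The adaptive convexification algorithm: a feasible point method for semi-infinite programming. SIAM J. Optim. **18**, 1187–1208 (2007)
7. Golubitsky, M., Guillemin, V.: Stable Mappings and Their Singularities. Springer, New York (1973)
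8. Hörmander, L.: The Analysis of Linear Partial Differential Operators I, 2nd edn. Springer, Berlin (1990)
9. Houska, B., Diehl, M.: Nonlinear robust optimization via sequential convex bilevel programming. Math. Program. **142**, 539–577 (2013)
10. Jongen, H.Th., Zwier, G.: On the local structure of the feasible set in semi-infinite optimization. In: Brosowski, B., Deutsch, F. (eds.) Parametric Optimization and Approximation, pp. 185–202. Birkhäuser, Basel (1985)
11. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
12. Rockafellar, R.T.: Favorable classes of Lipschitz continuous functions in subgradient optimization. In: Nurminski, E. (ed.) Progress in Nondifferentiable Optimization. IIASA, Laxenburg (1982)
13. Saunderson, J.: Limitations on the expressive power of convex cones without long chains of faces. SIAM J. Optim. **30**, 1033–1047 (2020)
14. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
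15. Stein, O., Still, G.: Solving semi-infinite optimization problems with interior point techniques. SIAM J. Control Optim. **42**, 769–788 (2003)
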